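# Between Two Gaussians: Shannon's Bounds for Realistic Compression with Limited Common Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Shannon showed that, under squared error, a source is no harder to compress than the Gaussian of the same variance and no easier than the Gaussian of the same entropy. Generative codecs add the requirement that reconstructions look like real data. The best distortion then also depends on how much randomness the encoder and decoder share. For a finite, positive amount of shared randomness, both halves of Shannon's comparison have, to our knowledge, remained open. We prove both, for every square-integrable source in every dimension, at all rates and all Wasserstein perception levels. We start from the view that Cohen, Kligvasser, Rivlin and Freedman took of hallucinations: truth and reconstruction are conditionally independent, so their uncertainties add and can be compared with those of two Gaussians. The lower bound comes from a sharp entropy-power bound for Markov chains. The upper bound comes from splitting a posterior sampler between the encoder and the decoder. As a consequence, we determine the exact worst-case rate cost of perfect realism for every amount of shared randomness.

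## 1 Introduction

A generative codec is asked to be both faithful and realistic. Its output should be close to the input, and it should be distributed like genuine data. Rate-distortion-perception theory describes the conflict between these goals [3, 14]. It also involves a resource that classical compression does not need, since a random seed shared by the two terminals can lower the distortion [5, 6, 7].

With a seed of limited rate, the optimal distortion is given by an optimization over probability laws [11]. This optimization has been solved for Gaussian sources [6, 11, 12]. Real data are not Gaussian, so it matters what those solutions say about other sources. In classical compression the answer is Shannon's pair of bounds [2],

$$
e^{-2R}N(X)\;\le\; D(R)\;\le\; e^{-2R}\sigma^2, \tag{1}
$$

where $N(X)$ is the entropy power and $\sigma^2$ the variance. The usual proofs of (1) do not survive the realism constraint. A linear Gaussian test channel produces an output with the wrong law. The usual converse misses the cost of moving the output onto the right law.

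This paper proves the full counterpart of (1). Our contributions are these:

1. We show that the distortion of any source lies between that of the white Gaussian with the same entropy and that of the Gaussian with the same covariance. This holds for every communication rate, seed rate and perception level (Theorem 1).
2. We prove a sharp lower bound on the error between two conditionally independent vectors, in terms of their entropy powers and two mutual informations (Theorem 2).
3. We build a scheme that matches the Gaussian rates and errors for an arbitrary source, coordinate by coordinate, and preserves the source law exactly (Theorem 3).
4. We find the largest possible rate cost of perfect realism as a function of the seed rate (Theorem 4).

The Gaussian formulas can therefore be used as guarantees for arbitrary data.

## 2 Related Work

**Realism and Common Randomness.** Blau and Michaeli showed that perfect realism at most doubles the squared error [3, 4]. In compression without a seed the factor is exactly two [7, 8], and intermediate Wasserstein perception levels are reached by linear interpolation [9]. For perfect realism with a limited seed, the coding theorem is due to Saldi, Linder and Yüksel [5] and Wagner [6]. Qu, Chen, Yu and Xu [11] extended it to Wasserstein perception. Scalar Gaussian sources are solved in [6, 11], and Gaussian vectors by Wang et al. [12].

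**Gaussian Comparisons.** Without a seed, the comparison reduces to the classical one through the factor of two. With an unlimited seed, the upper comparison was recently proved by Zou, Chen, Özgür and Wang [13], through an extremal inequality for information-constrained self-coupling. That is the closest earlier result. The lower comparison at that endpoint follows from hypercontractivity [16], and related bounds appear in [19]. An unlimited seed leaves only one information constraint. A finite seed imposes two, along with a Markov condition.

For a finite seed rate $C$, the Cauchy–Schwarz converse of [6, 10], combined with (1), bounds the distortion at perfect realism from below by

$$
2\sigma^2-2\sqrt{\big(\sigma^2-e^{-2R}N(X)\big)\big(\sigma^2-e^{-2(R+C)}N(X)\big)}. \tag{2}
$$

When $C>0$ and $N(X)>0$, this expression is strictly decreasing in $\sigma^2$. Our lower bound is its value at $\sigma^2=N(X)$. It is therefore strictly stronger in that case unless the source is a white Gaussian.

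**The Uncertainty-Perception Viewpoint.** Cohen et al. [1] study a restoration chain $X\to Y\to\hat X$. They use conditional independence to bound the error by $N(X|Y)+N(\hat X|Y)$. They then bracket their problem between an equal-entropy Gaussian $X_g$ and an equal-covariance Gaussian $X_G$. We take this strategy and notation from them, but we do not invoke their theorems. In compression, $Y$ is designed under rate constraints and $\hat X$ must have the law of $X$. Substituting Gaussians does not preserve these conditions, so each side of the bracket needs a new argument.

**Tools.** Sending a noisy copy of the data and decoding by reverse diffusion is due to Theis et al. [15]. Baradat and Monsaingeon [20] bound entropic transport costs by running the heat flow out and back. Both ideas lie behind Theorem 3. Theorem 2 uses Nelson's inequality [16] and the Laplace transform inequality of Nakamura and Tsuji [17], in the general form of Cordero-Erausquin, Fradelizi and Langharst [18].

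## 3 Problem Formulation

Let $X\in\mathbb R^d$ be square-integrable with covariance $\Sigma$, and put $\sigma^2=\operatorname{tr}\Sigma/d$. Logarithms are natural. The entropy power is $N(X)=\frac1{2\pi e}e^{2h(X)/d}$, and it is zero if $X$ has no density. The two reference sources are

$$
X_g\sim\mathcal N(0,N(X)I),\qquad X_G\sim\mathcal N(0,\Sigma).
$$

The communication rate $R\in[0,\infty)$ and the seed rate $C\in[0,\infty]$ are measured per coordinate. Auxiliary variables take values in standard Borel spaces.

**Definition 1.** A pair $(Y,\hat X)$ is *$(R,C)$-admissible* for $X$ if $X\to Y\to\hat X$ is a Markov chain, $\hat X$ has the law of $X$, and

$$
I(X;Y)\le dR,\qquad I(\hat X;Y)\le d(R+C).
$$

Here $Y$ represents the message together with the seed. An admissible pair has two errors,

$$
m=\tfrac1d\,\mathbb E\|X-\mathbb E[X|Y]\|^2,\qquad \Delta=\tfrac1d\,\mathbb E\|\hat X-X\|^2 .
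$$

Conditional independence gives $\Delta-m=\frac1d\mathbb E\|\hat X-\mathbb E[X|Y]\|^2\ge0$. A perception budget $P\ge0$ lets the decoder move from $\hat X$ toward $\mathbb E[X|Y]$. The resulting distortion is

$$
\Psi_P(m,\Delta)=m+\big(\sqrt{\Delta-m}-\sqrt P\big)_+^2=\sup_{0\le\nu<1}\Big\{(1-\nu)m+\nu\Delta-\frac{\nu P}{1-\nu}\Big\}. \tag{3}
$$

The last expression extends $\Psi_P$ to a continuous function on $\mathbb R^2$ that is nondecreasing in both arguments.

**Definition 2.** The *distortion-rate-perception function* $D_X(R,C,P)$ is the infimum of $\Psi_P(m,\Delta)$ over all $(R,C)$-admissible pairs.

By the coding theorem of [11], this is the least squared error per coordinate attainable on long blocks of $n$ independent copies of $X$. The message has rate $R$, the seed has rate $C$, and the law of the output block is within squared Wasserstein-2 distance $ndP$ of the source law. Our proofs use only Definition 2.

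Throughout, we write

$$
\ell(x)=-\tfrac12\log(1-x^2),\qquad \eta(R,C)=2-2\sqrt{(1-e^{-2R})(1-e^{-2(R+C)})},
$$

with $\ell(1)=\infty$.

**Example 1** ([6, 11]). For $X\sim\mathcal N(0,\sigma^2I)$,

$$
D_X(R,C,P)=\Psi_P\big(e^{-2R}\sigma^2,\ \eta(R,C)\,\sigma^2\big).
$$

Appendix B gives a derivation.

**Remark.** The case $P=0$ is perfect realism, and it does not depend on the choice of divergence. When $P$ is large, the problem is Shannon's.

## 4 The Gaussian Comparison

We first state the comparison and the two results behind it. We then apply them to the cost of realism.

### 4.1 Between Two Gaussians

**Theorem 1.** *For every square-integrable $X\in\mathbb R^d$ and all $R,C,P$,*

$$
D_{X_g}(R,C,P)\;\le\; D_X(R,C,P)\;\le\; D_{X_G}(R,C,P).
$$

*In particular, at perfect realism,*

$$
\eta(R,C)\,N(X)\;\le\; D_X(R,C,0)\;\le\;\eta(R,C)\,\sigma^2. \tag{4}
$$

Gaussian sources attain the bounds, so neither can be improved at any $(R,C,P)$. The vector Gaussian function computed in [12] is thus the exact worst case over all sources with covariance $\Sigma$. This includes discrete sources and sources supported on manifolds.

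Consider the lower bound first. Adding the two conditional uncertainties, as in [1], gives

$$
\Delta\ge N(X|Y)+N(\hat X|Y)\ge\big(e^{-2R}+e^{-2(R+C)}\big)N(X).
$$

If $\ell(\alpha)=R$ and $\ell(\beta)=R+C$, the target constant is

$$
\eta(R,C)=e^{-2R}+e^{-2(R+C)}+(\beta-\alpha)^2 .
$$

The missing term reflects the distance between the conditional means of $X$ and $\hat X$. The next theorem recovers it.

**Theorem 2.** *Let $X\to Y\to\hat X$, where $X,\hat X\in\mathbb R^d$ are square-integrable and may have different laws. Suppose that $I(X;Y)\le d\,\ell(\alpha)$ and $I(\hat X;Y)\le d\,\ell(\beta)$ for some $\alpha,\beta\in[0,1]$. Then*

$$
\tfrac1d\,\mathbb E\|\hat X-X\|^2\;\ge\;\big(\det\operatorname{Cov}(\hat X-X)\big)^{1/d}\;\ge\;2(1-\alpha\beta)\sqrt{N(X)N(\hat X)} .
$$

For the upper bound, add Gaussian noise to $X$ and remove it by posterior sampling. The output has exactly the law of $X$. We perform the sampling in two stages and let $Y$ be the partly denoised sample between them. The point at which we cut determines how the rate is divided between message and seed.

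**Theorem 3.** *Let $X\in\mathbb R^d$ satisfy $\mathbb EX_i^2=1$ for all $i$, and let $V$ be jointly distributed with $X$. Let $\beta_i\in[0,1]$ and $\alpha_i=\theta_i\beta_i$ with $\theta_i\in[0,1)$. There exist $Y,\hat X\in\mathbb R^d$ such that $(\hat X,V)$ has the law of $(X,V)$, the chain $X\to(Y,V)\to\hat X$ is Markov,*

$$
I(X;Y|V)\le\sum_i\ell(\alpha_i),\qquad I(\hat X;Y|V)\le\sum_i\ell(\beta_i),
$$

*and, for every $i$,*

$$
\mathbb E(X_i-\alpha_iY_i)^2\le1-\alpha_i^2,\qquad \mathbb E(\hat X_i-X_i)^2\le2(1-\alpha_i\beta_i).
$$

The four right-hand sides are the values of a Gaussian chain with correlations $\alpha_i$ and $\beta_i$. The coordinates of $X$ may be dependent in any way.

### 4.2 Revisiting the Price of Realism

Let $R_X(D)$ be Shannon's rate-distortion function per coordinate. Let

$$
R_X(D,C)=\inf\{R:D_X(R,C,0)\le D\}
$$

be the rate needed for the same distortion with perfect realism.

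**Theorem 4.** *In every dimension and for every $C\in[0,\infty]$,*

$$
\max_{X,\ D>0}\big[R_X(D,C)-R_X(D)\big]=\Pi(C):=\frac12\log\Big[\frac23\Big(1+e^{-2C}+\sqrt{1-e^{-2C}+e^{-4C}}\Big)\Big],
$$

*where $X$ ranges over square-integrable sources.*

At $C=0$ this is the half bit that corresponds to doubling the squared error. It decreases to $\frac12\log_2\frac43$ bit as $C\to\infty$.

The same results bound the uncertainty of a realistic codec. Let $U(R,C)$ be the infimum of $N(\hat X-X)$ over admissible pairs. Let $\bar U(R,C)$ be the infimum of $(\det\operatorname{Cov}(\hat X-X))^{1/d}$, the covariance proxy for uncertainty used in the experiments of [1].

**Corollary 1.** *For every square-integrable source,*

$$
\eta(R,C)N(X)\le\bar U(R,C)\le\eta(R,C)N(X_G),
$$

$$
(1+e^{-2C})e^{-2R}N(X)\le U(R,C)\le\bar U(R,C).
$$

## 5 Numerical Illustration

The numbers in this section are evaluations of the formulas above.

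| Seed rate $C$ (bits) | 0 | 0.5 | 1 | 2 | $\infty$ |
|---|---|---|---|---|---|
| Worst-case price $\Pi(C)$ (bits) | 0.500 | 0.329 | 0.260 | 0.219 | 0.208 |

One bit of seed per coordinate gives more than four fifths of the possible reduction in the worst-case price.

Now take unit variance, perfect realism and $R=C=1$ bit. For a Laplace source, (4) places the optimal distortion in $[0.279,\,0.323]$. For a uniform source the interval is $[0.226,\,0.323]$. The factor-of-two bound combined with (1) guarantees only $0.5$.

## 6 Conclusion

Both of Shannon's Gaussian comparisons remain valid under a Wasserstein realism constraint, with any amount of common randomness. The white Gaussian is the easiest source of a given entropy, and the Gaussian is the hardest source of a given covariance. The conditional form of the upper bound gives the exact worst-case price of perfect realism.

## 7 Limitations

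Theorem 1 concerns squared error and a Wasserstein-2 constraint on whole blocks. We make no claim about other divergences when $P>0$, or about constraints on single-symbol marginals.

The operational statements are asymptotic in the block length. The construction needs an exact posterior sampler, and its noise levels come from a fixed-point theorem. We ran no experiments with learned codecs.

We do not know whether the determinant in Theorem 2 can always be replaced by $N(\hat X-X)$. The lower bound on $U(R,C)$ in Corollary 1 may therefore be loose when $C>0$.

## 8 Broader Impact

A realistic reconstruction can look convincing and still differ from the original. The lower bounds show how much error remains in any such codec. The upper bounds let a designer budget message and seed rates from second-order statistics. Both are statements about averages, and neither certifies an individual reconstruction.

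## Appendix A. Information-Theory Preliminaries

Write $N(X|Y)=\frac1{2\pi e}e^{2h(X|Y)/d}$. Appendices D and E depend only on this appendix. Appendices B, C and F use their results.

**Lemma 1 (Maximum entropy and the entropy power inequality [21]).** *For square-integrable $X\in\mathbb R^d$,*

$$
N(X)\le(\det\operatorname{Cov}X)^{1/d}\le\prod_i(\mathbb EX_i^2)^{1/d},\qquad N(X|Y)\le\tfrac1d\mathbb E\|X-\mathbb E[X|Y]\|^2 .
$$

*If $X\to Y\to\hat X$ and $\hat X$ is square-integrable, then $N(\hat X-X|Y)\ge N(X|Y)+N(\hat X|Y)$.*

**Lemma 2 (Hypercontractivity [16]).** *Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0<\rho<1$. For nonnegative $f_1,f_2$,*

$$
\mathbb E\,f_1(G)f_2(G')\le\big(\mathbb Ef_1(G)^{1+\rho}\big)^{\frac1{1+\rho}}\big(\mathbb Ef_2(G')^{1+\rho}\big)^{\frac1{1+\rho}} .
$$

For $F\ge0$, let $\mathcal LF(w)=\int F(x)e^{\langle x,w\rangle}dx$. Put

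$$
M_k=(2\pi)^k\,k^{k/2}\,(1+k)^{(1+k)/2},\qquad M_0=1.
$$

**Lemma 3 (Laplace transform inequality [17, 18]).** *If $k>0$, $F\ge0$ and $0<\int F^{1/(1+k)}<\infty$, then*

$$
\inf_{z\in\mathbb R^d}\Big(\int\big(e^{\langle z,w\rangle}\mathcal LF(w)\big)^{-1/k}dw\Big)^{k}\Big(\int F^{1/(1+k)}\Big)^{1+k}\le M_k^d .
$$

This is the inequality $\sup_z\|\mathcal L(F(\cdot-z))\|_q\ge M_k^{-d}\|F\|_p$ of [18], with $p=1/(1+k)$ and $q=p/(p-1)$. Gaussians attain equality. We need the following entropy form.

**Lemma 4.** *Let $k\ge0$. Let $F\ge0$ satisfy $0<\int F^{1/(1+k)}<\infty$ and $\mathcal LF(w)\le e^{c(1+\|w\|^2)}$ for some $c$. Let $A,B$ be square-integrable with $\mathbb EB=0$. Assume that $h(A)$ and $\mathbb E\log F(A)$ are finite, and that $h(B)$ is finite if $k>0$. Then*

$$
\mathbb E\log\mathcal LF(B)\ge\mathbb E\log F(A)+(1+k)h(A)+k\,h(B)-d\log M_k,
$$

*where the term $k\,h(B)$ is omitted if $k=0$.*

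*Proof.* The function $\log\mathcal LF$ is convex and grows at most quadratically, so the left side is finite. Jensen's inequality gives

$$
\log\int f\ge\mathbb E\log f(Z)+h(Z). \tag{5}
$$

For $k>0$, apply (5) to the first integral in Lemma 3 with $Z=B$, and to the second with $Z=A$. The term $\mathbb E\langle z,B\rangle$ vanishes for every $z$, and the claim follows.

For $k=0$, convexity gives $\mathbb E\log\mathcal LF(B)\ge\log\mathcal LF(0)=\log\int F$. Now apply (5). ∎

## Appendix B. Derivation of Example 1

Let $\ell(\alpha)=R$ and $\ell(\beta)=R+C$. With $Y,Z,Z'$ independent standard Gaussian vectors, set

$$
X_G=\Sigma^{1/2}\big(\alpha Y+\sqrt{1-\alpha^2}\,Z\big),\qquad \hat X=\Sigma^{1/2}\big(\beta Y+\sqrt{1-\beta^2}\,Z'\big).
$$

This pair is admissible, with $m=e^{-2R}\sigma^2$ and $\Delta=\eta(R,C)\sigma^2$. Hence

$$
D_{X_G}(R,C,P)\le\Psi_P\big(e^{-2R}\sigma^2,\ \eta(R,C)\sigma^2\big). \tag{6}
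$$

Conversely, take any source $X$ and any admissible pair. Lemma 1 gives $m\ge N(X|Y)\ge e^{-2R}N(X)$. Theorem 2 gives $\Delta\ge\eta(R,C)N(X)$. Since $\Psi_P$ is monotone,

$$
D_X(R,C,P)\ge\Psi_P\big(e^{-2R}N(X),\ \eta(R,C)N(X)\big). \tag{7}
$$

For a white Gaussian, $N(X)=\sigma^2$, so (6) and (7) agree. ∎

## Appendix C. Proof of Theorem 1

By Example 1, the right side of (7) is $D_{X_g}(R,C,P)$. This proves the lower comparison. Once the upper comparison is proved, (4) follows from (6) and (7).

Translate and rotate so that $\mathbb EX=0$ and $\Sigma=\operatorname{diag}(\lambda_i)$. Coordinates with $\lambda_i=0$ are constant. We discard them and keep the total budgets $dR$ and $d(R+C)$.

**Step 1: reduce a Gaussian scheme to correlations.** Let $(Y^*,\hat X^*)$ be admissible for $X_G$, with errors $m^*$ and $\Delta^*$. Define $\alpha_i,\beta_i\in[0,1]$ by

$$
\lambda_i\alpha_i^2=\mathbb E\big(\mathbb E[X_{G,i}|Y^*]^2\big),\qquad \lambda_i\beta_i^2=\mathbb E\big(\mathbb E[\hat X^*_i|Y^*]^2\big).
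$$

The coordinates of $X_G$ are independent, so $I(X_G;Y^*)\ge\sum_iI(X_{G,i};Y^*)$. By Lemma 1, the $i$th term is at least $\ell(\alpha_i)$. The same argument applies to $\hat X^*$. Therefore

$$
\sum_i\ell(\alpha_i)\le dR,\qquad \sum_i\ell(\beta_i)\le d(R+C). \tag{8}
$$

Put $S_1=\sum_i\lambda_i\alpha_i^2$ and $S_2=\sum_i\lambda_i\alpha_i\beta_i$. Conditional independence and Cauchy–Schwarz give

$$
d\,m^*\ge\operatorname{tr}\Sigma-S_1,\qquad d\,\Delta^*\ge2\operatorname{tr}\Sigma-2S_2. \tag{9}
$$

**Step 2: arrange that $\alpha_i\le\beta_i$ for all $i$.** We change $(\alpha,\beta)$ while preserving (8) and decreasing neither $S_1$ nor $S_2$. Then (9) is also preserved.

If $C=\infty$, set every $\beta_i=1$. Otherwise, maximize $S_2$ over the compact set on which (8) holds and $S_1$ is at least its original value. Suppose that $\alpha_i>\beta_i$ for some $i$ at the maximizer. Then $\alpha_j<\beta_j$ for some $j$, because otherwise replacing $\beta$ by $\alpha$ would be feasible and would increase $S_2$.

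Use the coordinates $x_l=\ell(\alpha_l)$ and $y_l=\ell(\beta_l)$, and let $u_l=\lambda_l(1-\alpha_l^2)>0$. For $l\in\{i,j\}$,

$$
\frac{\partial S_1}{\partial x_l}=2u_l,\qquad \frac{\partial S_2}{\partial x_l}=u_l\frac{\beta_l}{\alpha_l},\qquad \frac{\partial S_2}{\partial y_l}=\lambda_l(1-\beta_l^2)\frac{\alpha_l}{\beta_l}.
$$

A zero denominator means a right derivative of $+\infty$. Consequently,

$$
\frac{\partial S_2}{\partial x_i}<u_i<\frac{\partial S_2}{\partial y_i},\qquad \frac{\partial S_2}{\partial y_j}<u_j<\frac{\partial S_2}{\partial x_j}.
$$

Note that $x_i>0$ and $y_j>0$. There are two cases.

- If $u_i\ge u_j$, moving a little rate from $y_j$ to $y_i$ increases $S_2$ and leaves $S_1$ unchanged.
- If $u_i<u_j$, moving a little rate from $x_i$ to $x_j$ increases both $S_1$ and $S_2$.

Each case contradicts maximality.

**Step 3: transfer to $X$.** Fix $\varepsilon\in(0,1)$. Apply Theorem 3 to $(X_i/\sqrt{\lambda_i})_i$, with $V$ constant and parameters $((1-\varepsilon)\alpha_i,\beta_i)$. After rescaling, (8) shows that the resulting pair is admissible for $X$. Its errors satisfy

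$$
d\,m\le\operatorname{tr}\Sigma-(1-\varepsilon)^2S_1,\qquad d\,\Delta\le2\operatorname{tr}\Sigma-2(1-\varepsilon)S_2 .
$$

Let $\varepsilon\to0$. By (9) and the monotonicity and continuity of $\Psi_P$, we get $D_X(R,C,P)\le\Psi_P(m^*,\Delta^*)$. Taking the infimum over $(Y^*,\hat X^*)$ completes the proof. ∎

## Appendix D. Proof of Theorem 2

**Reductions.** The first inequality follows from the arithmetic-geometric mean inequality. For the second, it suffices to prove

$$
\Delta:=\tfrac1d\mathbb E\|\hat X-X\|^2\ge2(1-\alpha\beta)\sqrt{N(X)N(\hat X)}. \tag{10}
$$

Indeed, we may center both vectors and multiply them by a common matrix $L$ with $\det L=1$. This changes no entropy or mutual information. For every positive semidefinite $S$, we have $\inf_L\frac1d\operatorname{tr}(LSL^{\mathsf T})=(\det S)^{1/d}$.

By symmetry, assume $\alpha\le\beta$. The claim is trivial if $\alpha=1$ or if either entropy power is zero. Increasing $\alpha$ or $\beta$ preserves the hypotheses, so by continuity we may assume $0<\alpha<\beta\le1$. After a common rescaling, $N(X)N(\hat X)=1$, which means

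$$
h(X)+h(\hat X)=d\log(2\pi e). \tag{11}
$$

Let $p$ and $\hat p$ be the densities of $X$ and $\hat X$. Set

$$
\rho=\frac\alpha\beta,\qquad \tau=\frac1{1+\rho},\qquad s=\frac{1-\rho^2}{\rho},\qquad k=\frac{\rho^2(1-\beta^2)}{1-\rho^2}.
$$

If $\beta=1$, then $k=0$, and every term multiplied by $k$ below is omitted. Define

$$
K=(2\pi)^{-(1-\tau)}(1-\rho^2)^{-1/2},\qquad g(x')=K^d\int p(x)^\tau e^{-\|x-x'\|^2/(2s)}dx .
$$

The function $g$ is positive, and it is bounded by Hölder's inequality. We estimate $\mathbb E\log g(\hat X)$ from both sides.

**Step 1: an upper estimate.** Let $\gamma$ be the standard Gaussian density, and let $\gamma_\rho$ be the joint density in Lemma 2. Direct calculation gives

$$
\frac{\gamma_\rho(x,x')}{\gamma(x)^\tau\gamma(x')^\tau}=K^de^{-\|x-x'\|^2/(2s)} .
$$

Lemma 2 with $f_1=(p/\gamma)^\tau$ and $f_2=(\hat p/\gamma)^\tau$ therefore gives $\int g\,\hat p^{\,\tau}\le1$. By (5),

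$$
\mathbb E\log g(\hat X)\le-(1-\tau)h(\hat X). \tag{12}
$$

**Step 2: a lower estimate.** We have

$$
h(X|Y=y)=-\mathbb E[\log p(X)|Y=y]-D_{\rm KL}(P_{X|Y=y}\|P_X).
$$

Both terms are integrable in $y$, since $h(X)$ and $I(X;Y)$ are finite. The same holds for $\hat X$ when $\beta<1$. Fix $y$ for which these terms and the conditional second moments are finite.

Put $\mu=\mathbb E[X|Y=y]$ and $\hat\mu=\mathbb E[\hat X|Y=y]$. We use the identity

$$
\|x-x'\|^2=\|x-\hat\mu\|^2+\|x'-\mu\|^2-\|\mu-\hat\mu\|^2-2\langle x-\mu,\,x'-\hat\mu\rangle . \tag{13}
$$

With $F(x)=p(x+\mu)^\tau e^{-\|x+\mu-\hat\mu\|^2/(2s)}$, it gives

$$
\log g(x')=d\log K-\frac{\|x'-\mu\|^2-\|\mu-\hat\mu\|^2}{2s}+\log\mathcal LF\Big(\frac{x'-\hat\mu}{s}\Big).
$$

By Hölder's inequality, $F$ satisfies the integrability and growth conditions of Lemma 4. Apply that lemma conditionally on $Y=y$, with $A=X-\mu$ and $B=(\hat X-\hat\mu)/s$.

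Because $X$ and $\hat X$ are independent given $Y$, the inner product in (13) has conditional mean zero at $(x,x')=(X,\hat X)$. The quadratic terms therefore combine into $\mathbb E[\|X-\hat X\|^2|Y=y]$. Averaging over $y$, we obtain

$$
\begin{aligned}
\mathbb E\log g(\hat X)\ge{}& d\log K-\frac{d\Delta}{2s}-\tau h(X)+(1+k)h(X|Y)\\
&+k\,h(\hat X|Y)-dk\log s-d\log M_k .
\end{aligned} \tag{14}
$$

**Step 3: combine the estimates.** From (12), (14) and the two information bounds,

$$
\frac{\Delta}{2s}\ge(1-\tau+k)\frac{h(X)+h(\hat X)}d-(1+k)\ell(\alpha)-k\ell(\beta)+\log K-k\log s-\log M_k .
$$

Substitute (11) and the values of $K$ and $M_k$. The multiples of $\log2\pi$ cancel, leaving

$$
\frac{\Delta}{2s}\ge1-\tau+k+\frac{1+k}2\log\frac{1-\alpha^2}{1+k}+\frac k2\log\frac{1-\beta^2}{ks^2}-\frac12\log(1-\rho^2).
$$

Our parameters satisfy $1+k=(1-\alpha^2)/(1-\rho^2)$ and $ks^2=(1-\beta^2)(1-\rho^2)$. The three logarithmic terms thus sum to zero. Finally,

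$$
\Delta\ge2s(1-\tau+k)=2\big[(1-\rho)+\rho(1-\beta^2)\big]=2(1-\alpha\beta).
$$

This is (10). ∎

## Appendix E. Proof of Theorem 3

**Step 1: the construction.** For $t\in\prod_i[0,\theta_i]$, put $b_i=\sqrt{t_i}$ and $a_i=b_i\beta_i$. Both are less than one. Draw $(\hat X,V)$ from the prescribed law of $(X,V)$. With fresh independent standard Gaussian vectors $Z,Z'$, set

$$
Y_i=\beta_i\hat X_i+\sqrt{1-\beta_i^2}\,Z_i,\qquad W_i=b_iY_i+\sqrt{1-b_i^2}\,Z_i' .
$$

Then $W_i$ is $a_i\hat X_i$ plus independent Gaussian noise of variance $1-a_i^2$. Given $(W,V)$, draw $X$ from the conditional law of $\hat X$, independently of $(\hat X,Y)$.

By construction, $(X,W,V)$ and $(\hat X,W,V)$ have the same law. The chains $X\to(W,V)\to(Y,\hat X)$ and $X\to(Y,V)\to\hat X$ are Markov. Every coordinate of $X,\hat X,Y,W$ has second moment one. Lemma 1 gives $I(\hat X;Y|V)\le\sum_i\ell(\beta_i)$.

**Step 2: second moments.** Let

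$$
T_i=\mathbb E[\hat X_i|W,V]-a_iW_i,\qquad e_i=\mathbb ET_i^2,\qquad \kappa_i=\frac{1-t_i}{1-t_i\beta_i^2}\in(0,1].
$$

Since $\mathbb E\hat X_iW_i=a_i$, we have $\mathbb ET_iW_i=0$. Given $(\hat X,V)$, the pairs $(Y_i,W_i)$ are independent and Gaussian. Hence

$$
\mathbb E[Y_i|\hat X,W,V]=\beta_i\hat X_i+\frac{b_i(1-\beta_i^2)}{1-a_i^2}(W_i-a_i\hat X_i)=b_iW_i+\beta_i\kappa_i(\hat X_i-a_iW_i).
$$

It follows that $\mathbb E[Y_i|W,V]=b_iW_i+\beta_i\kappa_iT_i$. Also $\mathbb E[X_i|W,V]=a_iW_i+T_i$. Conditional independence given $(W,V)$ now gives

$$
r_i:=\mathbb EX_iY_i=\beta_i(t_i+\kappa_ie_i),\qquad \mathbb EX_i\hat X_i=t_i\beta_i^2+e_i\ge\beta_ir_i . \tag{15}
$$

**Step 3: the communication rate.** The information $I(X;W|V)$ is finite. By the chain rule and the first Markov chain, $I(X;Y|V)=I(X;W|V)-I(X;W|Y,V)$. That is,

$$
I(X;Y|V)=h(W|V)-h(W|X,V)-h(W|Y,V)+h(W|X,Y,V). \tag{16}
$$

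The two subtracted terms are entropies of Gaussian noise, with coordinate variances $1-a_i^2$ and $1-b_i^2$. The first term is at most $\frac d2\log(2\pi e)$.

To bound the last term, put $c_i=a_ib_i=t_i\beta_i$ and

$$
p_i=\frac{a_i(1-b_i^2)}{1-c_i^2},\qquad q_i=\frac{b_i(1-a_i^2)}{1-c_i^2},\qquad v_i=\frac{(1-a_i^2)(1-b_i^2)}{1-c_i^2}.
$$

These numbers satisfy

$$
p_i+c_iq_i=a_i,\qquad q_i+c_ip_i=b_i,\qquad 1-a_ip_i-b_iq_i=v_i,\qquad p_iq_i=v_i\,\ell'(c_i).
$$

Using $\mathbb EX_iW_i=a_i$ and $\mathbb EY_iW_i=b_i$, we find

$$
\mathbb E(W_i-p_iX_i-q_iY_i)^2=v_i+2p_iq_i(r_i-c_i)=v_i\big[1+2\ell'(c_i)(r_i-c_i)\big].
$$

The entropy $h(W|X,Y,V)$ is at most the entropy of the vector of these residuals. Lemma 1, (16) and $\log(1+x)\le x$ give

$$
I(X;Y|V)\le\sum_i\big[\ell(c_i)+\ell'(c_i)(r_i-c_i)\big]. \tag{17}
$$

**Step 4: choice of the noise levels.** We first check that $e_i$ is continuous in $t$. We have

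$$
e_i=1-a_i^2-\operatorname{mmse}(\hat X_i|W,V).
$$

The law of $(\hat X,V,W)$ is continuous in $t$ in total variation, by Scheffé's lemma. For bounded $f$, the quantity $\operatorname{mmse}(f(\hat X)|W,V)$ is an infimum of expectations of uniformly bounded functions, so it is continuous in $t$. The square root of the mmse is 1-Lipschitz in its target for the $L^2$ norm. Truncating $\hat X_i$ therefore approximates $\operatorname{mmse}(\hat X_i|W,V)$ uniformly in $t$, which proves continuity.

The map

$$
t\mapsto\big((\theta_i-\kappa_i(t)e_i(t))_+\big)_i
$$

sends $\prod_i[0,\theta_i]$ continuously into itself. By Brouwer's theorem it has a fixed point, and we choose that point as $t$. Each coordinate falls into one of two cases.

- If $t_i>0$, then $t_i+\kappa_ie_i=\theta_i$, so $r_i=\alpha_i$. By convexity of $\ell$, the $i$th term of (17) is at most $\ell(\alpha_i)$.
- If $t_i=0$, then $\kappa_ie_i\ge\theta_i$, so $r_i\ge\alpha_i$. Here $c_i=0$, and the $i$th term of (17) is zero.

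Thus $I(X;Y|V)\le\sum_i\ell(\alpha_i)$, and $r_i\ge\alpha_i$ for every $i$. By (15),

$$
\mathbb E(X_i-\alpha_iY_i)^2=1-2\alpha_ir_i+\alpha_i^2\le1-\alpha_i^2,
$$

$$
\mathbb E(\hat X_i-X_i)^2\le2-2\beta_ir_i\le2(1-\alpha_i\beta_i). \qquad ∎
$$

## Appendix F. Proofs of Theorem 4 and Corollary 1

**Theorem 4.** Fix $R_0>R_X(D)$. Choose $V$ with $I(X;V)\le dR_0$ and $\mathbb E\|X-\mu(V)\|^2\le dD$, where $\mu(V)=\mathbb E[X|V]$. Let $\lambda_i=\mathbb E(X_i-\mu_i(V))^2$. Fix $R>0$, and let $\ell(\alpha)=R$ and $\ell(\beta)=R+C$.

Apply Theorem 3 to the residuals $(X_i-\mu_i(V))/\sqrt{\lambda_i}$ for which $\lambda_i>0$. Use the side variable $V$ and the parameters $((1-\varepsilon)\alpha,\beta)$ in every coordinate. Rescale the output and add $\mu(V)$ to obtain $\hat X$.

Then $(\hat X,V)$ has the law of $(X,V)$, and $X\to(Y,V)\to\hat X$. The chain rule gives

$$
I(X;Y,V)\le d(R_0+R),\qquad I(\hat X;Y,V)\le d(R_0+R+C).
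$$

The error satisfies $\Delta\le2(1-(1-\varepsilon)\alpha\beta)D$. Letting $\varepsilon\to0$,

$$
D_X(R_0+R,C,0)\le\eta(R,C)\,D .
$$

The function $\eta(\cdot,C)$ decreases strictly from $2$ to $0$. With $y=e^{2R}$ and $c=e^{-2C}$, the equation $\eta=1$ reads

$$
\tfrac34y^2-(1+c)y+c=0.
$$

Its root greater than one is $e^{2\Pi(C)}$. Taking $R=\Pi(C)$ and letting $R_0\downarrow R_X(D)$ gives $R_X(D,C)\le R_X(D)+\Pi(C)$.

For $X\sim\mathcal N(0,I)$ and $D=1$, we have $R_X(D)=0$, while Example 1 gives $R_X(D,C)=\Pi(C)$. So the bound is attained. ∎

**Corollary 1.** The lower bound on $\bar U$ is Theorem 2.

For the upper bound, suppose first that $\Sigma$ is invertible. Applying (4) to $\Sigma^{-1/2}X$ gives admissible pairs with $\Delta\le\eta(R,C)+\varepsilon$ for every $\varepsilon>0$. The $d$th root of the determinant of their error covariance is at most $\Delta$. Mapping back by $\Sigma^{1/2}$ preserves admissibility and multiplies that root by $(\det\Sigma)^{1/d}=N(X_G)$. If $\Sigma$ is singular, the error lies in a proper subspace and $\bar U=0$.

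Finally, Lemma 1 gives $U\le\bar U$. It also gives, for every admissible pair,

$$
N(\hat X-X)\ge N(\hat X-X|Y)\ge N(X|Y)+N(\hat X|Y)\ge\big(e^{-2R}+e^{-2(R+C)}\big)N(X). \qquad ∎
$$
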